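# The Critical Cooling Exponent of Evolutionary Annealing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Evolutionary annealing gives each evaluated point a cell of a partition tree and selects cells by volume and Boltzmann weight. This paper asks how fast the algorithm converges under the best possible temperature schedule. The setting is a box in $\mathbb{R}^d$ with $d\ge2$, one offspring per generation, and mutation within the selected cell with density comparable to the uniform one. The fitness is bounded and has a unique, well-separated, nondegenerate global minimum in the interior. Under these assumptions the optimal error after $n$ evaluations, over all schedules fixed in advance, is $\exp(-n^{\gamma_d+o(1)})$ with $\gamma_d=(d+6)/(d+8)$. A single parameter-free schedule with reheating attains this rate almost surely. The monotone schedule $T_n^{-1}=\eta\exp(n^\gamma)$ converges with positive probability if and only if $\gamma<\gamma_d$. The exponent comes from rare needle-shaped cells created by the partitioning rule.**

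## I. Introduction

Evolutionary annealing, introduced by Lockett and Miikkulainen (1), selects parents from all previously evaluated points. A binary tree assigns each point a cell, and the point is weighted by the volume of that cell times its Boltzmann factor. A point can be a poor representative of its cell, however. If the optimum lies in a long, thin cell whose point is far from it, then the cell is too small to be selected at high temperature and too unfit to be selected at low temperature. While it is ignored, the search cannot move closer to the optimum.

This paper asks what such cells cost when the temperatures are chosen as well as possible. The version studied operates on a box in $\mathbb{R}^d$, $d\ge2$, and uses the splitting rule of (1). It produces one offspring per generation and mutates within the selected cell, with density comparable to the uniform one. The fitness may be multimodal or discontinuous, but it must be bounded, with a unique, well-separated, nondegenerate interior global minimum. The answer is expressed by two numbers,

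$$\kappa=\frac{d+6}{2},\qquad \gamma_d=\frac{\kappa}{\kappa+1}=\frac{d+6}{d+8}. \tag{1}$$

Section IV proves three results in this setting. First, under every schedule fixed in advance, monotone or not, the error after $n$ evaluations is unlikely to fall below $\exp(-tn^{\gamma_d})$ for large $t$. Second, one schedule, independent of the fitness and the dimension, attains the error $\exp(-n^{\gamma_d+o(1)})$ almost surely. Third, the monotone schedule $T_n^{-1}=\eta\exp(n^\gamma)$ has a threshold at $\gamma_d$. Below the threshold it converges with probability tending to one as $\eta\to0$. At or above the threshold it fails almost surely for every $\eta$, even on a quadratic function.

The mechanism is as follows. At a given length scale, the cell containing the optimum has $1/L$ times its usual volume with probability about $L^{-\kappa}$. Among $J$ successive scales, the worst cell therefore takes about $J^{1/\kappa}$ generations to select, even at the best temperature. A schedule cannot know the scale at which this cell occurs, so it must pay that price at most scales, for a total of $n\approx J^{1+1/\kappa}$ generations.

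## II. Background

Two lines of earlier work are relevant: cooling schedules for annealing, and optimization on partition trees.

### A. Cooling Schedules

Hajek showed that simulated annealing on a finite space with nonglobal local minima must be cooled logarithmically, with a constant given by their depth (2). In Euclidean space, a modified acceptance rule permits polynomial cooling (3).

For evolutionary annealing, (1) adopts logarithmic cooling by analogy with (2). Its convergence theorem gives no rate and assumes that the whole space is eventually explored. The algorithm was developed further in (4), but no sharp rate over all schedules appears to be known. The heuristic discussion of rates in (1) recommends keeping the mutation distribution close to the uniform distribution on the selected cell. The mutation assumption below formalizes that recommendation. It excludes the untruncated Gaussians used in the experiments of (1).

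### B. Partition Trees

Optimistic optimization searches a fixed tree of well-shaped cells. On functions like those considered here, and without knowledge of their smoothness, SOO guarantees error $\exp(-c\sqrt n)$ (5) and SequOOL guarantees $\exp(-cn/\log n)$ (6). Since $4/5\le\gamma_d<1$, the optimal rate of evolutionary annealing lies strictly between these two. The idea of following the cell that contains the optimum and counting its competitors is borrowed from that literature.

In evolutionary annealing the tree is random, so the shapes of its cells must be analyzed. Cell shape is known to affect the pointwise accuracy of regression on random trees built by other rules (7). The corresponding analysis for the rule of (1) is given next.

## III. Evolutionary Annealing on a Random Tree

Let $X\subset\mathbb{R}^d$, $d\ge2$, be a compact box, and let $\lambda$ be Lebesgue measure. The norm $\|\cdot\|$ is the maximum norm, and $B(r)=\{x:\|x\|<r\}$. The *size* of a box is the sum of its side lengths. Positive constants $c$ and $C$ may change from line to line. They may depend on the problem and on fixed exponents, but not on the schedule.

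### A. Basic Algorithm

The first point $a_0$ is uniform on $X$ and has $X$ as its cell. At generation $n$ there are $n$ points, whose cells $E_n^a$ partition $X$. The point $a$ is selected with probability

$$p_n(a)=Z_n^{-1}\,\lambda(E_n^a)\exp(-\beta_nf(a)),\qquad\beta_n=1/T_n, \tag{2}$$

where $Z_n$ is the sum of the weights $\lambda(E_n^a)\exp(-\beta_nf(a))$. An offspring $y$ is drawn from the cell of $a$. Let $\Delta=\|y-a\|$, and let $i$ be the coordinate with $|y_i-a_i|=\Delta$. The cell is cut by the hyperplane $x_i=z$, where $z=(a_i+y_i)/2$, and each of $a$ and $y$ receives the part containing it.

A *schedule* is any deterministic sequence $T_n>0$. The error $\mathrm{err}_n$ is the least fitness among the first $n$ points minus the minimum of $f$.

**Definition 1.** *Mutation is matched if the distribution of $y$ depends only on the selected point $a$ and its cell $E$, is supported on $E$, and has density between $\Lambda^{-1}/\lambda(E)$ and $\Lambda/\lambda(E)$ there, for a constant $\Lambda\ge1$.*

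Uniform sampling of the cell is matched. So is a Gaussian centered at $a$ and conditioned on the cell, with standard deviations proportional to the side lengths.

**Definition 2.** *A bounded measurable fitness function $f$ is regular if the following conditions hold:*

1) *It attains its minimum $f^*$ at an interior point $x^*$.*
2) *Its infimum outside each neighborhood of $x^*$ exceeds $f^*$.*
3) *$f(x^*+v)=f^*+v^\top Hv+o(\|v\|^2)$ with $H$ positive definite.*

Matched mutation and a regular fitness are assumed throughout. After translation, $x^*=0$ and $f^*=0$, so that $c\|x\|^2\le f(x)\le C\|x\|^2$ on $X$.

### B. Partitioning Before Searching

The way in which a cell splits does not depend on $f$ or on the schedule. Consequently the entire infinite tree $\mathcal T$ can be drawn first. Its root is $(X,a_0)$, and every node $(E,a)$ draws an offspring and has two children. A run then *opens* one current leaf per generation according to Equation 2, using independent randomness. This construction has the same law as the algorithm. Ties and cuts through the origin have probability zero and are ignored.

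The nodes containing the origin form the *spine* $(U_k,a_k)_{k\ge0}$. Write $S_k$ for the size of $U_k$, $y_k$ for its offspring, and $z_k$ for its cut position. Let $(\mathcal F_k)$ be the filtration of the spine, so that $y_k$ is revealed at step $k+1$.

**Lemma III.1.** *Consider a node of size $S$.*

1) *The larger of the sizes of its children has expectation at most $(1-c_0)S$, where $c_0=1/(16d\Lambda)$.*
2) *Each of the events $|z|\le r$, $\Delta\le r$ and $\|y\|\le r$ has probability at most $Cr/S$.*

*Proof:* Let the sides be $s_1,\dots,s_d$, and let $s_l\ge S/d$ be the longest. With probability at least $1/(2\Lambda)$, $\Delta\ge s_l/4$. Both children have side at least $\Delta/2$ in the cut direction, so both have size at most $S-\Delta/2$. This proves the first claim.

A cut in direction $i$ with $|z|\le r$ confines $y_i$ to an interval of length $4r$. If $i\ne l$, it also requires $|y_l-a_l|\le s_i$. Its probability is thus at most $8\Lambda r/s_l$ in either case. Each of the other two events confines $y_l$ to an interval of length $2r$. ∎

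In particular, Markov's inequality gives

$$\mathbb P(S_{k+m}>S_k/t\mid\mathcal F_k)\le t(1-c_0)^m. \tag{3}$$

### C. Bounding the Thin Cells

The next lemma describes the tree near the optimum at all sufficiently fine scales. For an integer $j$, put $\rho=2^{-j}$ and $m_j=\lceil\log^2j\rceil$. Let $\bar k$ be the first index with $S_{\bar k}\le j^6\rho$. Given $\zeta\in(0,1)$, a node in the subtree rooted at $U_{\bar k}$ is called *coarse* if its cell meets $B(j^\zeta\rho)$ and has size greater than $j^{2\zeta}\rho$.

**Lemma III.2.** *Fix $\alpha>1/\kappa$ and $\zeta\in(0,1)$. Almost surely, for all large $j$:*

1) *$U_{\bar k}\supseteq B(j^3\rho)$ and $S_{\bar k+m_j}\le\rho$.*
2) *Every spine cell of size greater than $\rho$ has volume at least $j^{-\alpha}\rho^d$.*
3) *There are at most $Cm_j$ coarse nodes.*

*Proof:* The failure probabilities will be shown to be summable in $j$.

*Claim 1.* By Equation 3, $\mathbb E\bar k\le Cj$. Each cut before step $\bar k$ passes within $j^3\rho$ of the origin with conditional probability at most $Cj^{-3}$. As long as none has done so, each new spine point has a coordinate in $[-\rho,\rho]$ with conditional probability at most $Cj^{-3}$. The same bound holds for $a_0$. Thus, with probability $1-O(j^{-2})$, the cell $U_{\bar k}$ contains $B(j^3\rho)$ and all coordinates of $a_{\bar k}$ exceed $\rho$ in absolute value. Condition on $\mathcal F_{\bar k}$ and this event from now on. By Equation 3, $S_{\bar k+m_j}>\rho$ has probability at most $j^6(1-c_0)^{m_j}$, which is summable.

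*Claim 2.* Let $\delta=j^{-\chi}$ for a small $\chi>0$, and let $h=\delta\rho$. For a spine node $k\ge\bar k$ and a coordinate $i$, consider three lengths:

- $s_i$, the side of $U_k$;
- $r_i$, the distance from the origin to the nearer of the two faces orthogonal to that coordinate;
- $v_i$, the least absolute $i$th coordinate among $a_{\bar k},y_{\bar k},\dots,y_{k-1}$.

Define $\sigma_i=\min(s_i,h)$, $\xi_i=\min(r_i,h)$, $\mu_i=\min(v_i,\delta\sigma_i)$, and

$$\Phi_k=\prod_i\sigma_i\xi_i\mu_i\ \prod_{i<l}\min(\sigma_i,\sigma_l). \tag{4}$$

Every factor is nonincreasing in $k$. At $k=\bar k$, $\sigma_i=\xi_i=h$ and $\mu_i=\delta h$.

Consider one step from a node with point $a$ and size greater than $\rho$. Mark the new values with primes, and put $R=\Phi_k/\Phi_{k+1}$. If $\Delta>2h$, then no $\sigma_i$ changes. Hence $R=1$ unless $\Delta\le2h$, or $|z|\le h$, or $|y_l|\le\delta\sigma_l$ for some $l$. By Lemma III.1 and the density bound,

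$$\mathbb P(R>1\mid\mathcal F_k)\le C\delta. \tag{5}$$

Let $g_l=|y_l|^{-1}+|y_l-a_l|^{-1}+|y_l+a_l|^{-1}$. It will be shown that

$$R\le C\left(1+\delta^{-1}1_{\{\Delta\le2h\}}\right)\prod_l(1+\sigma_lg_l). \tag{6}$$

Let $i$ be the cut direction, so that $\sigma_i'\ge\min(\Delta/2,h)$. A coordinate $l\ne i$ contributes the factor

$$\frac{\min(\sigma_i,\sigma_l)}{\min(\sigma_i',\sigma_l)}\,\frac{\mu_l}{\mu_l'}\le\max\left(1,\frac{2\sigma_l}{|y_l-a_l|}\right)\max\left(1,\frac{\mu_l}{|y_l|}\right).$$

This is at most $2(1+\sigma_lg_l)$, because $\mu_l\le\sigma_l$ and $\mu_l\le|a_l|\le|y_l|+|y_l-a_l|$.

For coordinate $i$, the new cell contains the origin and retains one old face, so $\xi_i\le\sigma_i'$. It also contains one of $a$ and $y$, and $\Delta\le2s_i'$. Therefore $|a_i|\le3s_i'$, which gives $\mu_i\le3\sigma_i'$. The new values are $\xi_i'=\min(\xi_i,|z|)$ and $\mu_i'=\min(\mu_i,|y_i|,\delta\sigma_i')$. The ratio $\mu_i/(\delta\sigma_i')$ is at most $3/\delta$, and it is at most $1$ if $\Delta>2h$. It remains to bound

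$$\frac{\sigma_i}{\sigma_i'}\max\left(1,\frac{\xi_i}{|z|}\right)\max\left(1,\frac{\mu_i}{|y_i|}\right).$$

If neither maximum exceeds one, this product is at most $\max(1,2\sigma_i/\Delta)$. If only the first does, it is at most $\sigma_i/|z|$. If only the second does, it is at most $3\sigma_i/|y_i|$. If both do, then $\mu_i\le|a_i|\le2|z|+|y_i|$ bounds it by $\sigma_i(2/|y_i|+1/|z|)$. In all four cases it is at most $C(1+\sigma_ig_i)$, proving Equation 6.

Fix $0<\theta<\theta'<1$. Since $\sigma_l\le s_l$, the average of $(1+\sigma_lg_l)^{\theta'}$ over side $l$ is bounded by a constant. For the longest side, the part of this average with $|y_l-a_l|\le2h$ is at most $Ch/s_l\le C\delta$. The offspring density is at most $\Lambda$ times a product of uniform densities, so Equation 6 yields $\mathbb E(R^{\theta'}\mid\mathcal F_k)\le C$. Hölder's inequality and Equation 5 then give

$$\mathbb E(R^\theta\mid\mathcal F_k)\le1+C\delta^{1-\theta/\theta'}.$$

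Let $\hat k$ be the smaller of $\bar k+m_j$ and the first index with size at most $\rho$. Iterating shows that $\mathbb E(\Phi_{\bar k}/\Phi_{\hat k})^\theta\le2$ for large $j$.

Suppose that a cell $U_k$ with $\bar k\le k\le\hat k$ has size greater than $\rho$ and volume less than $j^{-\alpha}\rho^d$. Put $t_i=\sigma_i/h$. For large $j$, the longest side has $t_i=1$. For pairs among the other $d-1$ sides, use $\min(t_i,t_l)\le\sqrt{t_it_l}$. Since $\xi_i\le\sigma_i$ and $\mu_i\le\delta\sigma_i$,

$$\frac{\Phi_{\hat k}}{\Phi_{\bar k}}\le\Big(\prod_it_i\Big)^{3+1+(d-2)/2}\le\left(\frac{\lambda(U_k)}{h^d}\right)^{\kappa}\le j^{-\kappa(\alpha-d\chi)}.$$

This event has probability at most $2j^{-\theta\kappa(\alpha-d\chi)}$, which is summable for $\theta$ near one and $\chi$ small. Cells before $\bar k$ contain $B(j^3\rho)$, and cells after $\hat k$ have size at most $\rho$ by Claim 1.

*Claim 3.* The coarse nodes form a tree. A coarse node has two coarse children only if $|z|\le j^\zeta\rho$, which has conditional probability at most $Cj^{-\zeta}$. By Lemma III.1, the expected total size of the coarse nodes at depth $m$ is at most $(1-c_0+Cj^{-\zeta})^mj^6\rho$. The probability that depth $m_j$ is reached is therefore summable.

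Let $b=\lceil3/\zeta\rceil$, and reveal the coarse nodes in breadth-first order. Suppose that depth $m_j$ is not reached but there are more than $bm_j$ coarse nodes. The first $bm_j+1$ of them then form a tree with more than $b$ leaves, so at least $b$ of the first $bm_j$ have two coarse children. This has probability at most $(bm_j)^b(Cj^{-\zeta})^b=O(j^{-2})$. ∎

### D. Constructing the Needles

The exponent $\kappa$ cannot be improved, because the spine regularly has a chance to form a needle. Define the *clearance* $u_k$ as the largest $r$ such that $B(r)\subseteq U_k$ and $B(r)$ contains none of $a_0,y_0,\dots,y_{k-1}$. Until spine node $k$ is opened, no point of $B(u_k)$ is evaluated, and so

$$\mathrm{err}_n\ge cu_k^2. \tag{7}$$

For a constant $K$, call an index $k$ *clear* if $S_k\le K^2u_k$. Let $k_1$ be the first clear index. Let $k_{m+1}$ be the first clear index that is at least $k_m+2d$ and has size at most $S_{k_m}/2$.

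**Lemma III.3.** *For suitable constants $K$ and $A$, all $k_m$ are almost surely finite, and $\mathbb P(u_{k_m}<e^{-Am})\le Ce^{-m}$.*

*Proof:* The argument is a drift analysis in the manner of (8). Since $u_{k+1}=\min(u_k,|z_k|,\|y_k\|)$, integrating the tail bounds of Lemma III.1 gives

$$\mathbb E\big((u_k/u_{k+1})^{1/2}\mid\mathcal F_k\big)\le1+Cu_k/S_k\le C. \tag{8}$$

Put $W_k=(S_k/u_k)^{1/2}\ge1$, and note that $\mathbb EW_0<\infty$. Because sizes decrease,

$$W_{k+1}/W_k\le(S_{k+1}/S_k)^{1/2}+(u_k/u_{k+1})^{1/2}-1.$$

Therefore $\mathbb E(W_{k+1}\mid\mathcal F_k)\le(1-c_0/2)W_k+C$. For large $K$, this bound is at most $(1-c_0/4)W_k$ whenever $k$ is not clear. Hence the conditional probability that none of $k,\dots,k+t$ is clear is at most $(1-c_0/4)^tW_k$. Moreover, $\mathbb E(W_{k_m+t}\mid\mathcal F_{k_m})\le C$ for all $t$.

Combining these facts with Equation 3,

$$\mathbb P(k_{m+1}-k_m>2d+2t\mid\mathcal F_{k_m})\le Ce^{-ct},$$

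and $k_1$ has an exponential tail as well. Thus $\mathbb Ee^{ck_m}\le C^m$ for small $c$, and $\mathbb P(k_m>A'm)\le e^{-m}$ for a large integer $A'$. Equation 8 gives $\mathbb Eu_{A'm}^{-1/2}\le C^m$, and Markov's inequality completes the proof. ∎

Set $\rho_m=c_1S_{k_m}$, where $c_1\le1/(10K^2)$ is a small constant fixed below. Then $u_{k_m}\ge10\rho_m$ and $\rho_{m+1}\le\rho_m/2$. The attention that an inverse temperature $\beta$ pays to scale $m$ is measured by

$$w_m(\beta)=\begin{cases}1/(\beta\rho_m^2)&\text{if }\beta\rho_m^2>1,\\ \rho_m/\rho_{m'}&\text{otherwise,}\end{cases}$$

where $m'$ is the least index with $\beta\rho_{m'}^2\le1$. Summing two geometric series shows that

$$\sum_mw_m(\beta)\le4. \tag{9}$$

Let $\mathcal G_m$ be generated by $k_m$, $a_0$, and all offspring drawn outside the subtree rooted at spine node $k_m$. The function $w_m$ is $\mathcal G_m$-measurable.

**Lemma III.4.** *There are constants $\tau,C_1>0$ with the following property. For any $\mathcal G_m$-measurable $\epsilon\in(0,\tau]$, there is an event in $\mathcal G_{m+1}$ whose conditional probability given $\mathcal G_m$ is at least $c\,\epsilon^{(d-1)\kappa}$. On this event, whenever spine node $k_m+2d$ is a leaf at generation $n$, it is selected with probability at most $C_1\epsilon^{d-1}w_m(\beta_n)$.*

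*Proof:* Permute and reflect the coordinates so that $H_{11}$ is the largest diagonal entry and $H_{12}\le0$. Let $\mathbf e_l$ denote the coordinate vectors. The point $b^\circ=(1/2,3/5,0,\dots,0)$ satisfies $b^{\circ\top}Hb^\circ\le0.61H_{11}$. Choose $\tau\le1/100$, and then $c_1$, so small that for every $\rho\le c_1S_0$,

$$\begin{aligned}f(\rho x)&\le0.75H_{11}\rho^2&&\text{if }\|x-b^\circ\|\le3\tau,\\ f(\rho x)&\ge0.85H_{11}\rho^2&&\text{if }\|x-\mathbf e_1\|\le\tau.\end{aligned}\tag{10}$$

Measure lengths in units of $\rho_m$. The cell $U_{k_m}$ contains $B(10)$ and has volume at most $C$, and its point lies outside $B(10)$. The event prescribes the following offspring, first along the spine and then beside it.

1) The first offspring $b$ has $b_l-b_l^\circ\in(\tau,2\tau)$ for all $l$. The cut misses $B(3)$, and $b$ becomes the spine point. The probability is at least $c$.

2) For $i=2,\dots,d$ in turn, the offspring has $y_i\in(-b_i-2\epsilon,-b_i)$ and $|y_l-b_l|<\tau$ for $l\ne i$. The cut has direction $i$ and position in $(-\epsilon,0)$, and the origin stays with $b$. Together these steps have probability at least $c\epsilon^{d-1}$.

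3) The next offspring $a$ has $|a_1-1|<\tau$ and $0<a_l<\epsilon$ for $l\ge2$. Since $b_2-a_2>0.6$ and all other differences are below $0.5$, the cut has direction $2$ and position in $(0.3,0.32)$. The origin goes with $a$. The other child $E'$ has point $b$ and contains the cube of radius $\tau$ around $b$. The probability is at least $c\epsilon^{d-1}$.

4) For $i=2,\dots,d$ in turn, the offspring has $y_i-a_i\in(2\epsilon,3\epsilon)$ and $y_l-a_l\in(0,\epsilon)$ for $l\ne i$. The cut has direction $i$ and position in $(a_i+\epsilon,a_i+1.5\epsilon)$. The origin stays with $a$, and side $i$ becomes shorter than $4\epsilon$. Before step $i$ the cell has volume at most $C\epsilon^{i-2}$, so that step has probability at least $c\epsilon^{d-i+2}$.

5) Within $E'$, the cell of $b$ is split in turn by $2d$ offspring lying within $\tau/10$ of the points $b\pm(\tau/2)\mathbf e_l$. Its final cell $G$ lies between the cubes of radii $0.2\tau$ and $0.3\tau$ around $b$. The probability is at least $c$.

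Each prescribed region lies inside the cell being split. The total exponent of $\epsilon$ is

$$2(d-1)+\sum_{i=2}^d(d-i+2)=\frac{(d-1)(d+6)}{2}=(d-1)\kappa.$$

The first four items use $2d$ spine steps. In the original units, they produce a *needle* of volume at most $C\epsilon^{d-1}\rho_m^d$, whose point has fitness at least $0.85H_{11}\rho_m^2$.

Suppose that the needle is a leaf at generation $n$. Then $E'$ has been created, and every point of $G$ lies in a leaf whose own point is $b$ or belongs to $G$. By Equation 10,

$$Z_n\ge c\rho_m^d\exp(-0.75H_{11}\beta_n\rho_m^2).$$

The selection probability of the needle is thus at most $C\epsilon^{d-1}\exp(-c\beta_n\rho_m^2)$, which suffices if $\beta_n\rho_m^2>1$.

Otherwise, let $m'\le m$ be as in the definition of $w_m(\beta_n)$. The ancestor $U_{k_{m'}}$ is a union of leaves. Its volume is at least $\rho_{m'}^d$, and $\beta_nf\le C$ on it. Hence $Z_n\ge c\rho_{m'}^d$, and the selection probability is at most $C\epsilon^{d-1}(\rho_m/\rho_{m'})^d$. ∎

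These geometric facts determine the convergence rate, as the next section shows.

## IV. Convergence Properties

All results in this section concern the algorithm of Section III-A in dimension $d\ge2$, with matched mutation and a regular fitness function. The limit on the rate is proved first, followed by a schedule that attains it and by the threshold for monotone cooling.

### A. A Limit for All Schedules

The schedule in the first theorem may be tuned to the fitness function and to the number of evaluations.

**Theorem IV.1.** *There are constants $c,C>0$ such that for every schedule, every $N\ge1$, and every $0<t\le N^{1-\gamma_d}$,*

$$\mathbb P\left(\mathrm{err}_N\le\exp(-tN^{\gamma_d})\right)\le C\exp(-ct^{\kappa+1}).$$

*Proof:* Let $M_m=\sum_{n\le N}w_m(\beta_n)$. Apply Lemma III.4 at each scale $m$ with

$$\epsilon^{d-1}=\frac{\min\left(\tau^{d-1},1/(2C_1)\right)}{1+M_m},$$

and call the resulting event $\mathcal E_m$. Its conditional probability given $\mathcal G_m$ is at least $q_m=c(1+M_m)^{-\kappa}$.

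Condition on $\mathcal T$. On $\mathcal E_m$, whatever the run has done up to the creation of the needle, a union bound shows that the needle is opened by generation $N$ with probability at most $1/2$. Spine nodes are opened in order. Writing $I_J=\sum_{m\le J}1_{\mathcal E_m}$, it follows that

$$\mathbb P(\text{spine node }k_{J+1}\text{ is opened by generation }N\mid\mathcal T)\le2^{-I_J}. \tag{11}$$

The process $2^{-I_J}\exp(\frac12\sum_{m\le J}q_m)$ is a supermartingale starting at one. Equation 9 gives $\sum_mM_m\le4N$ for every tree. For $J\le N$, Jensen's inequality therefore yields

$$\sum_{m\le J}q_m\ge cJ(1+4N/J)^{-\kappa}\ge cJ^{\kappa+1}N^{-\kappa}.$$

Taking expectations in Equation 11 and applying Equation 7 and Lemma III.3,

$$\mathbb P\left(\mathrm{err}_N<ce^{-2A(J+1)}\right)\le\exp(-cJ^{\kappa+1}N^{-\kappa})+Ce^{-J}.$$

The last term can be absorbed into the first, since $J^{\kappa+1}N^{-\kappa}\le J$. Now take $J=\lfloor c'tN^{\gamma_d}\rfloor$ for a small constant $c'$, and recall that $\gamma_d(\kappa+1)=\kappa$. Bounded values of $tN^{\gamma_d}$ are covered by enlarging $C$. ∎

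### B. An Optimal Schedule

A run has *reached level $j$* once the leaf containing the origin has size at most $2^{-j}$. From then on, $\mathrm{err}_n\le C4^{-j}$. The next lemma bounds the time needed to advance by one level.

**Lemma IV.2.** *Let $\alpha>1/\kappa$. There are $\omega>0$ and, for almost every tree, an integer $j_0$ such that the following holds for $j\ge j_0$. Suppose that the run has reached level $j-1$ and that the next $L\ge j^\alpha$ generations have $4^j\le\beta_n<4^{j+1}$. Given the tree and the past, level $j$ is reached by the end of these generations with probability at least $1-\exp(-L^\omega)$.*

*Proof:* Choose $\alpha'>1/\kappa$ and $\zeta\in(0,1)$ with $\alpha'+2d\zeta<\alpha$. Apply Lemma III.2 with these exponents, and let $\rho=2^{-j}$. The node $U_{\bar k}$ has already been opened. For large $j$, the leaves that are not coarse fall into three groups.

- Leaves outside $U_{\bar k}$ have points outside $B(j^3\rho)$. Their total weight is at most $\lambda(X)e^{-cj^6}\le\rho^d$.
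- Leaves inside $U_{\bar k}$ with points outside $B(j^\zeta\rho)$ have total weight at most $(j^6\rho)^d\exp(-cj^{2\zeta})\le\rho^d$.
- The remaining ones lie in $B(2j^{2\zeta}\rho)$. Their total weight is at most $Cj^{2d\zeta}\rho^d$.

Until level $j$ is reached, the spine leaf has size in $(\rho,2\rho]$, and so its weight is at least $cj^{-\alpha'}\rho^d$. Each generation therefore opens either the spine leaf or a coarse leaf with conditional probability at least $q=cj^{-\alpha'-2d\zeta}$.

No node is opened twice, so by Lemma III.2 at most $Cm_j$ such openings can occur before level $j$ is reached. For large $j$, $Cm_j\le Lq/2$. Comparison with a binomial variable bounds the failure probability by $e^{-Lq/8}$. Since $Lq\ge cL^{1-(\alpha'+2d\zeta)/\alpha}$, the lemma follows. ∎

The best trade between the number of levels and the time spent on each depends on $d$. As in universal restart strategies (9), it suffices to try all powers of two.

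**Definition 3.** *The sweeping schedule proceeds in rounds $r=1,2,\dots$. Round $r$ consists of sweeps $i=1,\dots,r$. Sweep $i$ spends $2^{r-i}$ generations at each of the temperatures $4^{-j}$, $j=1,\dots,2^i$, in that order.*

**Theorem IV.3.** *Under the sweeping schedule, almost surely,*

$$\lim_{n\to\infty}\frac{\log\log(1/\mathrm{err}_n)}{\log n}=\frac{d+6}{d+8}.$$

*Proof:* Theorem IV.1 with $t=\log N$ and the Borel–Cantelli lemma show that the upper limit is at most $\gamma_d$.

For the lower limit, fix $0<\gamma<\gamma_d$, so that $\alpha=1/\gamma-1>1/\kappa$, and condition on the tree. Infinitely many generations have temperature $1/4$. In each of them, the spine leaf $E$ is selected with probability at least $c\lambda(E)$, because $f$ is bounded. Hence level $j_0$ is eventually reached.

In round $r$, consider the sweep $i=\lfloor\gamma r\rfloor$. It visits $J=2^i$ temperatures and spends at least $J^\alpha$ generations at each. If level $j_0$ has been reached before this sweep, then by Lemma IV.2 the sweep fails to reach level $J$ with probability at most $J\exp(-J^{\alpha\omega})$. These bounds are summable in $r$.

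Thus, almost surely, level $2^{\lfloor\gamma r\rfloor}$ is reached by the end of every sufficiently late round $r$. Round $r+1$ ends by generation $(r+1)2^{r+2}$, so the lower limit is at least $\gamma$. Letting $\gamma\uparrow\gamma_d$ completes the proof. ∎

### C. Monotone Cooling

Without reheating, a needle that is missed may never be selected. The limit on the rate then becomes a threshold for convergence itself.

**Theorem IV.4.** *Let $T_n^{-1}=\eta\exp(n^\gamma)$ with $\eta,\gamma>0$.*

1) *If $\gamma<\gamma_d$, then the event $\mathrm{err}_n=O(T_n)$ has positive probability for every $\eta$, and its probability tends to one as $\eta\to0$.*
2) *If $\gamma\ge\gamma_d$, then $\inf_n\mathrm{err}_n>0$ almost surely, for every $\eta$.*

*Proof:* Suppose first that $\gamma<\gamma_d$, and choose $\alpha$ with $1/\kappa<\alpha<1/\gamma-1$. Let *period $j$* consist of the generations with $4^j\le\beta_n<4^{j+1}$. For large $j$ it has length at least $j^\alpha$, and this holds uniformly over $\eta\le1$.

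Condition on the tree and take a large $j_1\ge j_0$. Suppose that level $j_1-1$ is reached before period $j_1$. By Lemma IV.2, with probability at least $1-\sum_{j\ge j_1}\exp(-j^{\alpha\omega})$, every level $j\ge j_1$ is then reached by the end of period $j$. In that case $\mathrm{err}_n=O(T_n)$.

As $\eta\to0$, the number of generations with $\beta_n\le1$ tends to infinity. Each of them selects the spine leaf $E$ with probability at least $c\lambda(E)$, so the probability of reaching level $j_1-1$ in time tends to one. Letting $j_1\to\infty$ and integrating over the tree gives the limiting statement.

For fixed $\eta$, Equation 3 and the Borel–Cantelli lemma show that level $j_1$ requires only $O(j_1)$ spine openings. Period $j_1$ is preceded by a number of generations of order $j_1^{1/\gamma}$, which is larger when $j_1$ is large. Selecting the spine leaf in all of them has positive probability, which proves the first part.

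Now suppose that $\gamma\ge\gamma_d$. Repeat the construction in Theorem IV.1 with $N=\infty$. Each $M_m$ is finite because $\sum_nT_n<\infty$. By Lemma III.3, there is a constant $A_1$ such that almost surely $\rho_J\ge e^{-A_1J}$ for all large $J$. For $m\le J$ and $n>(4A_1J)^{1/\gamma_d}$,

$$\beta_n\rho_m^2\ge\eta\exp(n^{\gamma_d}/2).$$

These generations contribute $O(1)$ to $\sum_{m\le J}M_m$, and each earlier generation contributes at most $4$. Hence

$$\sum_{m\le J}M_m=O(J^{1/\gamma_d})=O(J^{1+1/\kappa}).$$

By Jensen's inequality, $\sum_{J/2<m\le J}q_m$ is bounded away from zero for large $J$, and so $\sum_mq_m=\infty$. Lévy's conditional Borel–Cantelli lemma implies that infinitely many events $\mathcal E_m$ occur. By Equation 11, some spine node is almost surely never opened, and Equation 7 completes the proof. ∎

On the successful event in the first part, the sampling distribution also concentrates on the optimum, which is the notion of convergence used in (1). Given $\epsilon>0$, some spine cell $U_k$ lies in $\{f<\epsilon\}$. Outside $U_k$, $f\ge\epsilon'$ for some $\epsilon'>0$, while on a later spine cell $f\le\epsilon'/2$. Once both cells have been created, the probability of sampling outside $U_k$ is $O(e^{-\beta_n\epsilon'/2})$.

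## V. Future Work

The results are asymptotic, and their constants have not been tested experimentally. Theorem IV.3 leaves a factor $n^{o(1)}$ in $\log(1/\mathrm{err}_n)$. Removing it would require a sharper form of Lemma III.2 and a more economical schedule.

The proof of Theorem IV.1 uses two restrictions in an essential way. First, the schedule cannot react to the run, whereas an adaptive schedule might detect a needle and dwell at its temperature. Second, offspring remain in the selected cell, whereas an untruncated Gaussian can enter a needle from a neighboring cell. Whether either change yields linear convergence is open. Larger populations and other splitting rules also remain to be analyzed.

## VI. Conclusion

With matched mutation and one offspring per generation, evolutionary annealing explores a random tree that depends on neither the fitness function nor the temperature. The thin cells of that tree set the speed of the search. For regular fitness functions in dimension $d\ge2$, the best error under a schedule fixed in advance is $\exp(-n^{(d+6)/(d+8)+o(1)})$, and a parameter-free schedule attains it almost surely. The same exponent separates the stretched-exponential cooling schedules that can converge from those that cannot.
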